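# The Price of Small Coalitions in Differentially Private Recommendation of Network Goods

Claude

*Autonomous unpublished manuscript*

He and Mu found the optimal differentially private, incentive compatible system for recommending a network good, assuming that agents never compare their recommendations. We determine how much of its welfare can be guaranteed, in the worst case over networks, when any $r\ge2$ agents may compare them. Let $\tau\in(0,1)$ locate the adoption cost between the level at which agents need no recommendation and the level at which no private recommendation is credible. For pure privacy with $\epsilon\le1$, a benefit function with positive derivative at the break-even point, and degree tending to infinity, welfare falls by a factor $\Theta(1+r\tau/(1-\tau)^2)$. The constants are absolute, and the lower bound holds on regular graphs. For linear benefits and a range of costs exponentially close to the feasibility threshold, two colluders force a loss exponential in the degree on networks with high-degree hubs. We find the exact exponent.

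Additional Key Words and Phrases: differential privacy; collusion; network goods; lower bounds

## 1. INTRODUCTION

A social recommendation is computed from the behavior of a user's friends, so it carries information about them. One way to limit this leakage is to make each user's recommendation, viewed alone, differentially private. But recommendations are often viewed in small groups:

1. Two housemates see each other's suggestions on a streaming service.
2. A few colleagues discuss which of them were urged to install a messaging app.
3. One person runs several accounts with different friend lists.

He and Mu [2014] solved the design problem for network goods under an explicit assumption that such comparisons do not occur. They showed that a useful recommendation exists exactly when the cost of adoption is at most a threshold $\bar c$. They also showed that the best system applies a noisy cutoff to the number of adopter friends.

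There is reason to hope that their assumption can be removed cheaply. Welfare and incentives depend only on each agent's own probability of being recommended. The designer is therefore free to correlate the recommendations in whatever way best hides the data from a group. This paper asks how far that freedom goes. Can the optimal system be protected against $r$ colluders at little cost? If not, what does the cost depend on?

### 1.1. Our Contributions

Call the *price of collusion* the ratio of He and Mu's optimal welfare to the best welfare that can be guaranteed to agents of degree $d$, on every network, with pure $\epsilon$-privacy against all groups of $r$ agents. Throughout, $r$ is fixed as $d\to\infty$. We make three contributions.

First, we give two systems that are private against $r$ colluders on every network (Proposition 5.1). One of them reduces to He and Mu's cutoff system when $r=1$. The other shows that the threshold $\bar c$ does not move.

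Second, we determine the price at a fixed cost, for $\epsilon\le1$ and benefits with positive derivative at the break-even point (Proposition 5.4). Up to absolute constants it is

$$1+\frac{r\tau}{(1-\tau)^2}\qquad(r\ge2),$$

where $\tau$, defined in (3), runs from 0 to 1 as the cost crosses its non-trivial range. At low costs, about $1/\tau$ colluders can be tolerated at a constant loss. At high costs, no constant bounds the loss, even for $r=2$. The lower bound covers all systems, however they correlate their messages, and holds on one explicit sequence of $d$-regular graphs.

Third, for linear benefits and a range of costs exponentially close to $\bar c$, we show that the price is exponential in $d$ and compute its exponent (Proposition 5.5). This bound uses networks with hubs of very high degree. The exponent is the same for every fixed $r\ge2$, so at this scale the entire loss comes from the second colluder.

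## 2. BACKGROUND AND RELATED WORK

### 2.1. Differential Privacy Against Coalitions

Differential privacy [Dwork et al. 2006] protects against an observer of the whole output. Joint differential privacy [Kearns et al. 2014] protects each agent against all the others together. Kannan et al. [2015] gave the name *marginal* differential privacy to the notion used by He and Mu, and separated it from joint privacy in exchange markets. They also proposed, for future work, the intermediate notion of privacy against coalitions of bounded size. We use their definition, and we know of no earlier tight welfare bound for it.

Collusion among data analysts has also been studied for query-answering systems [Zhang and He 2023] and sequential releases [Taylor et al. 2026]. Those models have no requirement that recipients be willing to follow advice, which is the source of our factor $(1-\tau)^{-2}$.

### 2.2. Differential Privacy and Information Design

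Ghosh et al. [2012] proved the universal optimality of geometric noise for a single count. Schmutte and Yoder [2022] extended this to monotone decision problems. Pan et al. [2024] studied private persuasion and gave algorithms for a model with several receivers. Our problem has many overlapping counts, of which an observer may see any $r$. The benchmark is the single-count optimum of He and Mu.

### 2.3. Techniques

Our first system is a variant of the sparse vector technique [Dwork et al. 2009]. Its privacy proof adapts the threshold-shifting argument for monotone queries [Lyu et al. 2017], with one-sided noise as in Ding et al. [2020] and Durfee [2023]. Our second system uses a one-sided randomized response [Warner 1965].

Of the two inequalities behind the lower bound, (5) is a packing argument in the spirit of Hardt and Talwar [2010]. Inequality (6) is the main new ingredient. One step of its proof uses the finite de Finetti argument of Diaconis and Freedman [1980].

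## 3. MODEL

We use He and Mu's model and change only the privacy constraint. Agents are the vertices of a finite graph $G$.

STAGE I: INITIAL ADOPTION. The adoption bits $\theta_v$ are independent, each equal to 1 with probability $p\in(0,1)$. Write $k_v$ for the number of adopters among the friends of $v$.

STAGE II: RECOMMENDATION. A randomized system $\mathcal A$ sends each agent a bit $\mathcal A^v(\theta)$. A non-adopter of degree $d$ who now adopts receives $\phi(k_v/d)-c$, and otherwise receives 0. Here $\phi$ is continuous and increasing, with $\phi(0)=0$ and $\phi(1)=1$.

(OBJECTIVE) Fix $d$. The *profile* of a system is the sequence $l=(l_k)$, where $l_k$ is the average of $\Pr[\mathcal A^v=1\mid\theta_v=0,\,k_v=k]$ over the agents of degree $d$. Their average gain from following the recommendations, given non-adoption in Stage I, is

$$\pi(l)=\sum_{k=0}^d p_k\,\big(\phi(k/d)-c\big)\,l_k,\qquad p_k=\binom dk p^k(1-p)^{d-k}.\tag{1}$$

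(CONSTRAINT 1) Incentive compatibility (**IC**) requires that each non-adopter weakly prefer to follow either message. As in He and Mu, we assume *Non-Trivial Cost*: $c\ge\sum_kp_k\phi(k/d)$. Then **IC** for a degree-$d$ agent is equivalent to her gain being nonnegative. Agents of other degrees can be sent the constant message that is best under the prior.

(CONSTRAINT 2) Privacy against $r$ colluders (**$r$-DP**) requires

$$\Pr[\mathcal A^C(\theta)=a]\le e^\epsilon\Pr[\mathcal A^C(\theta')=a]$$

for every set $C$ of at most $r$ agents, every $a\in\{0,1\}^C$, and all $\theta,\theta'$ that differ in one agent outside $C$. Our systems also protect the bits of members of $C$. Our lower bounds use only coalitions of non-adopters.

A system is **feasible** if it satisfies **IC** and **$r$-DP**. Define

$$W_r(d)=\inf_G\ \max_{\mathcal A\text{ feasible}}\pi(l),\qquad \Pi_r(d)=\frac{W_1(d)}{W_r(d)},$$

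where $G$ ranges over graphs with an agent of degree $d$. The ratio $\Pi_r(d)$ is the **price of collusion**.

We use the following results of He and Mu [2014, Propositions 5.1, 5.3 and 5.4]. Every 1-DP profile satisfies

$$l_{k+1}\le e^\epsilon l_k.\tag{2}$$

Put $\lambda=pe^\epsilon/(1-p+pe^\epsilon)$. For $r=1$, a nonzero feasible profile exists exactly when $c\le\bar c:=\mathbb E\,\phi(\mathrm{Bin}(d,\lambda)/d)$. This threshold tends to $\phi(\lambda)$, and it equals $\lambda$ when $\phi$ is linear. The optimum $W_1(d)$ is attained on every graph by a cutoff system.

For large $d$, the interesting costs are thus $c=\phi(x)$ with $p<x<\lambda$. We call $x$ the break-even point and set

$$t=\ln\frac{x(1-p)}{p(1-x)},\qquad\tau=\frac t\epsilon\in(0,1),\qquad\delta=\epsilon-t.\tag{3}$$

To make adoption worthwhile, a recommendation must raise the log-odds that a friend has adopted by about $t$. So $\tau$ is the share of the privacy budget needed to be persuasive. At such costs even the first-best gain is exponentially small in $d$, and $\Pi_r$ measures a relative loss.

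## 4. A TOY EXAMPLE

Take a cycle of five agents with the parameters of He and Mu's example: $\epsilon=\ln2$, $p=0.2$, $c=0.25$ and linear $\phi$. Then $\pi(l)=-0.16\,l_0+0.08\,l_1+0.03\,l_2$, and the optimal cutoff system recommends with probabilities $(l_0,l_1,l_2)=(\frac13,\frac23,\frac56)$. No way of correlating these recommendations is 2-DP.

To see this, let $v$ and $w$ have a common friend, and start from the state with no adopters. When the common friend adopts, the probability that $v$ is recommended doubles. No joint outcome may more than double, so the outcome "$v$ yes, $w$ no" exactly doubles in probability. But the probability that $w$ is not recommended halves, so the same outcome exactly halves. It must therefore have probability zero. By privacy it still has probability zero when only $v$'s other friend adopts. In that state, however, its probability is at least $\frac23-\frac13$.

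The designer might respond by scaling down all the probabilities, keeping $l_{k+1}=e^\epsilon l_k$ below the cutoff. A second obstacle then appears. Take two agents below the cutoff, and let $q$ be the probability that both are recommended. Adoption by an exclusive friend of the first multiplies $q$ by $e^\epsilon$. Adoption by an exclusive friend of the second does so again. Adoption by a single common friend produces the same two counts, but may multiply $q$ only by $e^\epsilon$. If $q$ depends only on the counts, then $q=0$.

In a large group, recommendations cannot be mutually exclusive unless they are very rare. The designer must therefore leave slack in (2), and slack is expensive when $c$ is near $\bar c$. The next section makes this argument quantitative for arbitrary systems.

## 5. THEORETICAL RESULTS

We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters. Let $\mathrm{Geom}(a)$ be the law on $\{0,1,\dots\}$ with $\Pr[X\ge j]=e^{-aj}$. Put $s(a)=1-e^{-a}$, and let $\mu(a)=1/(e^a-1)$ be the mean of this law. For $0<a\le2$ we have $s(a)\asymp a$, $\mu(a)\asymp1/a$ and $1/a-1\le\mu(a)\le1/a$.

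**PROPOSITION 5.1.** *The following systems are $r$-DP on every graph.*

*i) (Shared noise.) Let $0<\gamma\le\alpha$ with $\alpha+(r-1)\gamma\le\epsilon$, and let $T$ be an integer. Draw one $Z\sim\mathrm{Geom}(\alpha)$ and independent $Z_v\sim\mathrm{Geom}(\gamma)$. Recommend to $v$ when $k_v+Z-Z_v\ge T$.*

*ii) (Marking.) Mark every adopter, and mark each non-adopter independently with probability $e^{-\epsilon}$. To each agent whose friends are all marked, recommend independently with probability $s(\epsilon/r)$.*

PROOF. Fix a coalition $C$ and an outcome $a$. Let $\theta'$ arise from $\theta$ by switching on bit $j$.

(i) The count vectors of $C$ satisfy $\mathbf k\le\mathbf k'\le\mathbf k+\mathbf 1$. Given $Z=z$, the outcome has probability $q(\mathbf k+z\mathbf 1)$, where

$$q(\mathbf k)=\prod_{a_v=1}f(k_v)\prod_{a_v=0}\big(1-f(k_v)\big),\qquad f(k)=1-e^{-\gamma(k-T+1)_+}.$$

The function $f$ is nondecreasing, and $1-f$ falls by a factor of at most $e^{\gamma}$ per step. Hence $q(\mathbf k'+z\mathbf 1)\ge e^{-r\gamma}q(\mathbf k+z\mathbf 1)$. Since $r\gamma\le\epsilon$, this gives one direction.

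The other direction follows from monotonicity if $a=0$. Otherwise at most $r-1$ coordinates of $a$ vanish, so

$$q(\mathbf k'+z\mathbf 1)\le e^{(r-1)\gamma}q(\mathbf k+(z+1)\mathbf 1).$$

Sum over $z$, using $\Pr[Z=z]=e^\alpha\Pr[Z=z+1]$.

(ii) Condition on all marks except that of $j$. Let $q_1$ and $q_0$ be the probabilities of $a$ when $j$ is marked and unmarked. Marking $j$ makes at most $r$ more members of $C$ eligible, and with probability at least $e^{-\epsilon}$ none of them is recommended. So $q_0\le e^\epsilon q_1$. The outcome has probability $q_1$ under $\theta'$ and $e^{-\epsilon}q_1+(1-e^{-\epsilon})q_0$ under $\theta$. The latter lies between $e^{-\epsilon}q_1$ and $e^\epsilon q_1$. □

For $r=1$ and $\alpha=\gamma=\epsilon$, shared noise gives exactly He and Mu's recommendation probabilities with cutoff $T$.

**COROLLARY 5.2.** *Under Non-Trivial Cost, for every $r$, a feasible system with nonzero profile exists if and only if $c\le\bar c$.*

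PROOF. Necessity holds already for $r=1$. The marking system has $l_k=s(\epsilon/r)e^{\epsilon(k-d)}$, so its gain is a positive multiple of $\bar c-c$. □

We now build the networks for the first lower bound. For large $d$, let $h=\lfloor\sqrt{\ln d}\rfloor$ and $n=h^4$. The graph $G_d$ has $h^3$ *communities*, each a clique of $d+1-h$ members. It also has $n$ *hubs*, split into $h^3$ cliques of size $h$, one assigned to each community.

Every member is joined to a set of $h$ hubs, called her *type*. In each community, every $h$-set of hubs is the type of $m=\lfloor(d+1-h)/\binom nh\rfloor$ *ordinary* members. The leftover members take their community's hub clique as their type. Since $h^3\binom{n-1}{h-1}=\binom nh$, the graph is $d$-regular. Since $\binom nh=d^{o(1)}$, we have $m\to\infty$, and all but an $o(1)$ fraction of agents are ordinary.

Fix $x$ and put $k^*=\lceil xd\rceil$ and $\beta_d=k^*-xd$. We say that profiles $l^{(d)}$ *converge* to $\ell:\beta+\mathbb Z\to[0,1]$ if $\beta_d\to\beta$ and $l^{(d)}_{k^*+j}\to\ell(\beta+j)$ for every integer $j$. Every sequence of profiles has a convergent subsequence. We call the points of $\beta+\mathbb Z$ *levels*. The *slack* at level $y$ is

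$$\sigma(y)=\ell(y)-e^{-\epsilon}\ell(y+1),\tag{4}$$

which is nonnegative by (2).

**PROPOSITION 5.3.** *Let $\epsilon\le1$ and $r\ge2$, and put $\psi(a)=ra^2/(1+ra)$. Suppose the profiles of $r$-DP systems on $G_d$ converge to $\ell$ along a subsequence. Then for all levels $y\le z$,*

$$\ell(z)\le2\ell(y)+\frac{5\epsilon(z-y)}r,\tag{5}$$

$$\sigma(y)\ge\frac\epsilon{36}\,e^{-\epsilon(z-y)}\,\psi(\ell(z)).\tag{6}$$

PROOF. We first show that any finite pattern of shared friends can be planted in $G_d$ without changing the limiting profile. We then average so that the joint law depends only on the counts. Finally we derive the two inequalities.

(Planting): Fix a level $z_0$ and sets $N_1,\dots,N_R\subseteq\{1,\dots,J\}$. We claim that there is a randomized map from inputs $u\in\{0,1\}^J$ to outputs $a\in\{0,1\}^R$ such that any $r$ output coordinates are jointly $\epsilon$-differentially private in $u$, and

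$$\Pr[a_i=1]=\ell\Big(z_0+\sum_{j\in N_i}u_j\Big).\tag{7}$$

Let $k_0=k^*+z_0-\beta$. For large $d$, make the following choices, none of which depends on $u$.

- Choose uniformly a community $Q$, distinct hubs $g_1,\dots,g_J$, and disjoint sets $F_1,\dots,F_R$ of further hubs with $|F_i|=h-|N_i|$. Put $S_i=F_i\cup\{g_j:j\in N_i\}$.
- Draw $b=\min\{\mathrm{Bin}(h,x),h-J\}$. Let the adopters in each $F_i$ be a uniform $b$-subset, and those in $Q$ a uniform $(k_0-b)$-subset. Draw all other bits, except those of the $g_j$, from the prior.
- Choose $v_i$ uniformly among the ordinary non-adopters of type $S_i$ in $Q$. If this is impossible for some $i$, output zeros.

Now set $\theta_{g_j}=u_j$ and output $a_i=\mathcal A^{v_i}(\theta)$. Conditioning on the choices shows that this map has the required privacy.

Fix $i$ and $u$. Agent $v_i$ has exactly $k=k_0+\sum_{j\in N_i}u_j$ adopter friends. Compare the law of $(v_i,\theta)$ with the *reference law*, in which $v$ is a uniform ordinary member and $\theta$ follows the prior given $\theta_v=0$ and $k_v=k$.

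Under both laws, the community $Q$ and type $S$ are uniform, and the other communities independently follow the prior. Let $b'$ and $b''$ count the adopter hubs inside and outside $S$. Given $Q,S,b',b''$, both laws place these adopters uniformly, independently of the agent and of $\theta_Q$. It remains to compare three distributions in total variation.

1. In the construction, $b'$ is $b$ plus a fixed integer. In the reference law it is hypergeometric, with $h$ draws from $d$ items of which $xd+O(1)$ are successes. Both are within $o(1)$ of $\mathrm{Bin}(h,x)$, because $h\to\infty$ and $h^2/d\to0$.
2. Given $b'$, the reference law of $b''$ is $\mathrm{Bin}(n-h,p)$. The construction replaces $O(h)$ of these trials by a fixed total. This changes the law by $o(1)$, because $h=o(\sqrt n)$.
3. Given $b'$, both laws put $k-b'$ adopters in $Q$. Let $Y$ count the ordinary non-adopters of type $S$ in $Q$. The reference law of $(v,\theta_Q)$ has density $Y/\mathbb EY$ with respect to the constructed law. Under the latter, $Y$ is hypergeometric with $\operatorname{Var}Y\le\mathbb EY=(1-x+o(1))m$. So $\mathbb E|Y/\mathbb EY-1|\to0$. In particular, the construction fails with probability $o(1)$.

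Thus $\Pr[a_i=1]=l^{(d)}_k+o(1)$. A subsequential limit of these finite stochastic matrices proves the claim.

(Averaging): Fix $R$ and a finite interval $I$ of levels. We claim that there are laws $P_{\mathbf z}$ on $\{0,1\}^R$, for $\mathbf z\in I^R$, with two properties:

- Coordinate $i$ has mean $\ell(z_i)$.
- For every $B\subseteq\{1,\dots,R\}$, the marginals of $P_{\mathbf z}$ and $P_{\mathbf z+\mathbf 1_B}$ on any $r$ coordinates are within a factor $e^\epsilon$, whenever both are defined.

Apply the planting step with one block of input bits for each nonempty $B$. This block belongs to $N_i$ exactly when $i\in B$. Switch on the first $n_B$ bits of block $B$. For $|B|\ge2$, draw the $n_B$ independently and uniformly from $\{1,\dots,L\}$. For singletons, set

$$n_{\{i\}}=z_i-z_0-\sum_{B\ni i,\ |B|\ge2}n_B.$$

These numbers are in range if $z_0$ is low enough and the blocks are long enough. The first property follows from (7).

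Raising one coordinate of $\mathbf z$ flips one input bit. Raising a set $B$ with $|B|\ge2$ can be coupled with raising $n_B$ by one, except with probability $1/L$, and this also flips one bit. So the second property holds up to an additive $1/L$. Let $L\to\infty$ along a convergent subsequence. Below, $I$ contains all levels from $y$ to $z+1$.

(Proof of (5)): Take $R=r$. Let $P^B$ be the law with level $z$ on $B$ and level $y$ elsewhere, so that $P^B\le e^{\epsilon(z-y)}P^\emptyset$. Define

$$F(B,a)=\prod_{i\in B}(3/2)^{a_i}\prod_{i\notin B}(1/2)^{a_i}.$$

For uniform $B$ and fixed $a$, its mean is 1. Hence $\mathbb E_B\mathbb E_{P^B}F\le e^{\epsilon(z-y)}$, and Jensen's inequality gives

$$\frac r2\Big(\ell(z)\ln\tfrac32-\ell(y)\ln2\Big)\le\epsilon(z-y).$$

This implies (5), since $\ln2<2\ln\frac32$ and $\ln\frac32>\frac25$.

(Proof of (6)): Let $\rho=\lfloor r/2\rfloor$ and take $R$ large. For disjoint $\rho$-sets $B_1,B_2$, let $X_1,X_2$ count the ones in each, and put $H=\min(X_1,X_2)$. Let $H_0,H_1,H_2$ be the means of $H$ at the level vectors

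$$y\mathbf 1,\qquad y\mathbf 1+\mathbf 1_{B_1},\qquad y\mathbf 1+\mathbf 1_{B_1\cup B_2}.$$

On the coordinates $B_1\cup B_2$, the measure $P_{y\mathbf 1}-e^{-\epsilon}P_{y\mathbf 1+\mathbf 1_{B_1}}$ is nonnegative. Integrating $H\le X_1$ against it gives $H_0-e^{-\epsilon}H_1\le\rho\sigma(y)$. In the same way, $H\le X_2$ gives $H_1-e^{-\epsilon}H_2\le\rho\sigma(y)$. The third vector is also a single move from the first, so $H_2\le e^\epsilon H_0$. Combining these and moving all levels up to $z$,

$$2\rho\,\sigma(y)\ge s(\epsilon)H_0\ge s(\epsilon)\,e^{-\epsilon(z-y)}\,\mathbb E_{P_{z\mathbf 1}}H.\tag{8}$$

Average (8) over uniform $B_1,B_2$. Given an output with a fraction $f$ of ones, $(X_1,X_2)$ is within $O(r^2/R)$ in total variation of two independent $\mathrm{Bin}(\rho,f)$ variables. For such variables, with $\nu=\rho f$,

$$\mathbb EH\ge\Pr[X_1\ge1]^2\ge\Big(\frac\nu{1+\nu}\Big)^2,\qquad\mathbb EH=\nu-\tfrac12\mathbb E|X_1-X_2|\ge\nu-\sqrt{\nu/2}.$$

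Using the first bound for $\nu\le2$ and the second otherwise, $\mathbb EH\ge\nu^2/(3+3\nu)$. This function is convex, and $\mathbb Ef=\ell(z)$. Letting $R\to\infty$ in (8),

$$\sigma(y)\ge\frac{s(\epsilon)}6\,e^{-\epsilon(z-y)}\frac{\rho\,\ell(z)^2}{1+\rho\,\ell(z)}.$$

Now use $s(\epsilon)\ge\epsilon/2$ and $r/3\le\rho\le r$. □

Inequality (6) says that recommending at one level forces slack at every lower level. He and Mu's system has no slack below its cutoff. So on $G_d$, for large $d$, its profile cannot be made private against pairs even after scaling by a fixed positive constant. We now compute the best that any other profile can do.

**PROPOSITION 5.4.** *Fix $\epsilon\le1$, $r\ge2$ and $c=\phi(x)$, where $p<x<\lambda$ and $\phi'(x)$ exists and is positive. Put $\Lambda=1+r\tau/(1-\tau)^2$. Then*

$$\Lambda\lesssim\liminf_{d\to\infty}\Pi_r(d)\le\limsup_{d\to\infty}\Pi_r(d)\lesssim\Lambda.$$

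*The upper bound is achieved by shared noise on every graph. The lower bound holds on the $d$-regular graphs $G_d$.*

PROOF. Non-Trivial Cost holds for large $d$, because $c>\phi(p)$. It suffices to work along subsequences on which $\beta_d$ and the profiles in question converge.

(The limiting objective): Put $\omega_d=e^{t\beta_d}p_{k^*}\phi'(x)/d$. The ratio $p_{k+1}/p_k$ is at most $e^{-t}$ for $k\ge xd$ and at least $e^{-t}$ for $k+1\le xd$. It tends to $e^{-t}$ when $k=k^*+O(1)$. Also $|\phi(x')-c|=O(|x'-x|)$ on $[0,1]$. So the coefficient of $l_{k^*+j}$ in $\pi(l)/\omega_d$ is uniformly $O((1+|j|)e^{-tj})$, and it tends to $ze^{-tz}$ with $z=\beta+j$. Dominated convergence for $j\ge0$ and Fatou's lemma for $j<0$ give

$$\limsup\frac{\pi(l^{(d)})}{\omega_d}\le V(\ell):=\sum_{z\in\beta+\mathbb Z}ze^{-tz}\ell(z)\in[-\infty,\infty).\tag{9}$$

If $l^{(d)}_{k^*+j}=O(e^{\alpha j})$ uniformly, for some $\alpha>t$, then the ratio converges to $V(\ell)$. Define

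$$V_*=\frac\epsilon{t^2\delta}\,e^{-t/\delta}.$$

We show that the optimal limiting value is $\asymp V_*$ without collusion and $\asymp V_*/\Lambda$ with it.

(Achievability): Use shared noise with $\alpha>t$ and cutoff $k^*+z_1-\beta$, for a level $z_1$. Then $\ell(z)=\Pr[z\ge z_1+Z_v-Z]$, and the domination condition holds. We have $\sum_{z\ge y}ze^{-tz}=e^{-ty}(y+\mu(t))/s(t)$. Averaging over $y=z_1+Z_v-Z$ gives

$$V(\ell)=\frac{e^{-tz_1}}{s(t)}\cdot\frac{s(\alpha)}{s(\alpha-t)}\cdot\frac{s(\gamma)}{s(\gamma+t)}\cdot\big(z_1-\mu(\alpha-t)+\mu(\gamma+t)+\mu(t)\big).$$

Choose $z_1$ with $0\le z_1-\mu(\alpha-t)<1$. Then

$$V(\ell)\gtrsim\frac1{t^2}\cdot\frac\alpha{\alpha-t}\cdot\frac\gamma{\gamma+t}\cdot e^{-t/(\alpha-t)}.\tag{10}$$

This is positive, so **IC** holds for large $d$. Without collusion, take $\alpha=\gamma=\epsilon$ to get $V\gtrsim V_*$. Against $r$ colluders, take

$$\gamma=\frac{\delta^2}{2r\epsilon},\qquad\alpha=\epsilon-r\gamma.$$

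Then $\alpha\ge\epsilon/2\ge\gamma$ and $\alpha-t=\delta(1-\delta/(2\epsilon))$, so $t/(\alpha-t)\le t/\delta+1$. Since $t/\gamma=2r\tau/(1-\tau)^2$, (10) gives $V\gtrsim V_*/\Lambda$.

(Welfare in terms of slack): For any limit of 1-DP profiles, (4) telescopes to $\ell(z)=\sum_{y\ge z}e^{-\epsilon(y-z)}\sigma(y)$. Substitute this into (9). The positive terms have a finite sum, so we may exchange the order of summation:

$$V(\ell)=\frac1{s(\delta)}\sum_y\sigma(y)\,e^{-ty}\,\big(y-\mu(\delta)\big).$$

Write $w=y-\mu(\delta)$, $\tilde\ell(w)=\ell(y)$ and $\tilde\sigma(w)=\sigma(y)$. Then

$$V(\ell)=\kappa\,(U_+-U_-),\qquad U_\pm=\sum_{\pm w>0}\tilde\sigma(w)\,|w|\,e^{-tw},\qquad\kappa=\frac{e^{-t\mu(\delta)}}{s(\delta)}\asymp\frac{t^2V_*}\epsilon.\tag{11}$$

Summation by parts gives

$$U_+=\sum_{w>0}\tilde\ell(w)e^{-tw}\big(w-e^{-\delta}(w-1)_+\big)\le\sum_{w>0}\tilde\ell(w)(1+\delta w)e^{-tw}.\tag{12}$$

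As $\tilde\ell\le1$, we get $U_+\lesssim1/t+\delta/t^2=\epsilon/t^2$. Hence $V\lesssim V_*$, which settles the case without collusion.

Now let $\ell$ be a limit of $r$-DP profiles on $G_d$. We must show $V\lesssim V_*/\Lambda$. We split at an absolute constant $\tau_0\in[\frac34,1)$, chosen below.

(High costs, $\tau\ge\tau_0$): Let $M=\sup_{w>0}e^{-\epsilon w}\psi(\tilde\ell(w))\le1$. By (6), $\tilde\sigma(w)\ge\epsilon Me^{\epsilon w}/36$ for $w<0$. Therefore

$$U_-\gtrsim\epsilon M\sum_{w<0}|w|e^{-\delta|w|}\gtrsim\frac M{\epsilon(1-\tau)^2}.$$

Since $a\le\psi(a)+1/r$, the value of $\tilde\ell$ at the smallest positive $w$ is at most $eM+1/r$. By (5), for every $w>0$,

$$\tilde\ell(w)+1/r\lesssim(M+1/r)(1+\epsilon w).$$

The identity $a^2=\psi(a)(a+1/r)$ now gives

$$\tilde\ell(w)\lesssim\big(M+\sqrt{M/r}\big)\,e^{\epsilon w/2}\sqrt{1+\epsilon w}.$$

Insert this into (12) and use $t-\epsilon/2\ge\epsilon/4$. There are absolute constants $C_1,C_2$, valid for all $\tau\ge\frac34$, such that

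$$\epsilon(U_+-U_-)\le C_1\big(M+\sqrt{M/r}\big)-\frac M{C_2(1-\tau)^2}.$$

Choose $\tau_0$ so that $2C_1C_2(1-\tau_0)^2\le1$. The right side is then at most

$$C_1\sqrt{M/r}-\frac M{2C_2(1-\tau)^2}\le\frac{C_1^2C_2(1-\tau)^2}{2r}.$$

By (11), $V\lesssim V_*(1-\tau)^2/r\asymp V_*/\Lambda$.

(Low costs, $\tau<\tau_0$): Here $V_*\asymp t^{-2}$ and $\Lambda\asymp1+r\tau$. Let $j_0=\lceil2/t\rceil$. For $j\ge0$, pair the level $z=\beta+j$ with $z'=\beta-j-j_0$. Then $-z'\ge z$ and $e^{-tz'}\ge2e^{-tz}$. Unpaired levels contribute nothing positive to (9). By (5),

$$V\le\sum_{j\ge0}ze^{-tz}\big(\ell(z)-2\ell(z')\big)\le\frac{5\epsilon}r\sum_{j\ge0}(j+1)(2j+j_0)e^{-tj}\lesssim\frac\epsilon{rt^3}\asymp\frac{V_*}{r\tau}.$$

Together with $V\lesssim V_*$, this gives $V\lesssim V_*/\Lambda$. □

To interpret the formula, note that the optimal gain contains the factor $e^{-t/(\epsilon-t)}$. When $\tau$ is near 1, the designer can give up only about $\epsilon(1-\tau)^2$ of the privacy budget before this factor changes substantially. That spare budget must be divided among $r$ colluders, and it limits how quickly the recommendation probability can rise above the cutoff. The lower bound shows that no other way of correlating the messages does better by more than a constant.

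The price diverges as the cost approaches $\bar c$. The last proposition shows that it can become exponential. Let $D(\cdot\|\cdot)$ denote binary relative entropy.

**PROPOSITION 5.5.** *Let $\phi$ be linear, so that $\bar c=\lambda$. Fix $\epsilon>0$, $r\ge2$ and $\xi$ with $\max\{\lambda,1-\lambda\}<\xi<1$. At the cost $c=\lambda-e^{-dD(\xi\|\lambda)}$,*

$$\lim_{d\to\infty}\frac1d\ln\Pi_r(d)=\min\{D(\xi\|\lambda),\ \epsilon(1-\xi)\}.$$

PROOF. Non-Trivial Cost holds for large $d$, since $\lambda>p$. Put $g=\lambda-c$ and $\Gamma=(1-p+pe^\epsilon)^d$. Let $b_k$ and $B_k$ be the mass and distribution functions of $\mathrm{Bin}(d,\lambda)$, so that $p_ke^{\epsilon k}=\Gamma b_k$. Induction on $k$ gives

$$\eta_k:=\sum_{j\le k}b_j(\lambda-j/d)=\lambda(1-k/d)\,b_k.$$

For a 1-DP profile, put $L_k=e^{-\epsilon k}l_k$, $L_{d+1}=0$ and $\Delta_k=L_k-L_{k+1}$. By (2), $\Delta_k\ge0$. Summing (1) by parts,

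$$\pi(l)=\Gamma\sum_{k=0}^d\Delta_k\,(gB_k-\eta_k).\tag{13}$$

Let $K=\lfloor\xi d-\sqrt d\rfloor$ and $K'=\lceil\xi d+\sqrt d\rceil$. We have $\ln b_k=-dD(k/d\,\|\,\lambda)+O(\ln d)$, and $D(\cdot\|\lambda)$ has positive derivative at $\xi$. So for large $d$, $\eta_K\ge2g$, while $\eta_k\le g/4$ and $B_k\ge\frac34$ for $k\ge K'$. Moreover $\eta_k/B_k$ is nonincreasing, by log-concavity of $b_k$. Hence

$$\eta_k\ge2gB_k\quad(k\le K),\qquad gB_k-\eta_k\ge g/2\quad(k\ge K').\tag{14}$$

In particular,

$$\pi(l)/\Gamma\le gL_K-\tfrac12\sum_{k<K}\Delta_k\eta_k.\tag{15}$$

This gives $W_1\le\Gamma ge^{-\epsilon K}$. He and Mu's system with cutoff $K'$ has $\Delta_k=0$ for $k<K'$ and $l_{K'}\ge\frac12$, so it gains at least $\Gamma ge^{-\epsilon K'}/4$. Thus

$$W_1(d)=\Gamma g\,e^{-\epsilon\xi d+o(d)}.\tag{16}$$

(Achievability): The marking system gains $\Gamma g\,s(\epsilon/r)e^{-\epsilon d}=W_1e^{-\epsilon(1-\xi)d+o(d)}$.

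Next take shared noise with $\gamma=g/(8rd)$, $\alpha=\epsilon-r\gamma$ and cutoff $K'$. It has $l_{K'}\ge s(\gamma)$ and $L_k=e^{r\gamma(K'-k)}L_{K'}$ for $k\le K'$. So $\sum_{k<K'}\Delta_k\le(e^{g/8}-1)L_{K'}\le gL_{K'}/4$. By (13), (14) and $\eta_k\le1$, it gains at least $\Gamma gL_{K'}/4\ge W_1\,g\,e^{-o(d)}$.

Both systems have positive gain and so are feasible. The better of the two gives the stated upper bound on $\Pi_r$.

(Impossibility): Fix a large $d$. Take a bipartite graph with $n$ hubs and, for each $d$-set of hubs, $n$ agents whose friends are exactly that set. Let $n\to\infty$ along a subsequence on which the optimal feasible profiles converge to some $l$. Then $0<W_r(d)\le\pi(l)$.

We use a simpler version of the planting step. Given distinct $d$-sets $N_1,\dots,N_R\subseteq\{1,\dots,J\}$, write the input $u$ on $J$ random distinct hubs and draw all other bits from the prior. For each $i$, report the recommendation to a uniform non-adopter whose friends are the hubs carrying $N_i$.

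The hubs outside this set are exchangeable, and only $O(1)$ of them are planted, so their law approaches the prior in total variation. Choosing a non-adopter again gives a density $Y/\mathbb EY$, now with $Y\sim\mathrm{Bin}(n,1-p)$. In the limit we obtain a map whose outputs are $\epsilon$-differentially private in pairs. Output $i$ has mean $l_k$ when $k$ bits of $N_i$ are on.

Put $k_0=\lfloor\lambda d\rfloor$ and $\sigma=l_{k_0}-e^{-\epsilon}l_{k_0+1}=e^{\epsilon k_0}\Delta_{k_0}$. Since $\pi(l)>0$, (15) gives $L_K>0$ and $\sum_{k<K}\Delta_k\eta_k\le2gL_K$. We have $\eta_{k_0}=e^{-o(d)}$. Also, (14) and $B_{k_0}\ge\frac14$ give $\eta_k\ge g/2$ for $k_0\le k<K$. Therefore

$$\Delta_{k_0}\le g\,e^{o(d)}L_K,\qquad L_{k_0}\le5L_K.\tag{17}$$

Plant $R$ agents who share $K$ friends and each have $d-K$ exclusive friends. Start with the shared friends on and the exclusive friends off, so that each agent is recommended with probability $l_K$. By the second moment of the number of recommendations, some pair is jointly recommended with probability at least $l_K^2-1/(R-1)$. Fix this pair, and let $q$ denote its joint recommendation probability as the input changes.

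Switch off $K-k_0$ shared friends. Both agents now have count $k_0$, and

$$q\ge e^{-\epsilon(K-k_0)}\Big(l_K^2-\frac1{R-1}\Big).\tag{18}$$

Next perform a cycle of three moves: switch on an exclusive friend of the first agent, switch on an exclusive friend of the second, and switch off a shared friend. Both counts return to $k_0$.

As in the proof of (6), each of the first two moves takes $q$ to at least $e^\epsilon(q-\sigma)$. The third takes $q$ to at least $e^{-\epsilon}q$. So a cycle takes $q$ to some $q'$ with

$$q'-q_*\ge e^\epsilon(q-q_*),\qquad q_*=\frac{e^\epsilon+1}{e^\epsilon-1}\,\sigma.$$

Since $\lambda>1-\xi$, we have $k_0\ge d-K$, so the cycle can be repeated $d-K$ times. At the end $q\le l_{k_0}$. Comparing with (18) and letting $R\to\infty$,

$$e^{-\epsilon(K-k_0)}\,l_K^2\le q_*+e^{-\epsilon(d-K)}\,l_{k_0}.$$

Divide by $e^{\epsilon k_0}L_K$ and apply (17):

$$l_K\le g\,e^{o(d)}+5e^{-\epsilon(d-K)}.$$

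By (15) and (16), $W_r(d)\le\Gamma ge^{-\epsilon K}l_K=W_1(d)\,e^{o(d)}\,l_K$. This is the matching lower bound on $\Pi_r$. □

Each cycle in this proof leaves both agents with the same payoff from adopting, yet it drives up the probability that both are recommended. The designer can stop this growth only by leaving slack in (2), and incentive compatibility allows relative slack of only about $\bar c-c$. The alternative is to recommend so rarely that the pair runs out of exclusive friends before the growth matters. These two options give the two terms in the exponent, and they are realized by the two systems of Proposition 5.1.
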